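# Learnability of Formulas over a Gate Basis is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dalmau showed that the formulas over a finite set of boolean gates are either learnable in polynomial time from membership queries alone or, under cryptographic assumptions, not predictable even with membership queries. He also listed the bases of each kind. We prove that this classification has no effective extension to arbitrary finite domains. On one fixed finite domain, no algorithm decides from the tables of the gates whether the resulting formulas are polynomially learnable with membership queries. This needs no assumption. If local pseudorandom generators exist, the bases learnable from membership queries alone cannot even be recursively separated from those that are not predictable with membership queries. Every model between these two is then undecidable. The gap between easy and hard bases also disappears, since some bases have query complexity $n^{\Theta(\log n)}$ for circuits of polynomial size. The undecidability results hold for both formulas and circuits.

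## 1 Introduction

Let $F$ be a finite set of operations, or *gates*, on a finite domain. Let $\mathrm{FOR}(F)$ and $\mathrm{CIR}(F)$ be the formulas and the circuits built from them. For which $F$ can an unknown formula be learned efficiently?

Dalmau [7] answered this question for the domain $\{0,1\}$; see ten Cate [5] for a step that completes the proof for formula size. If the gates are all disjunctive, all conjunctive or all linear, then $n+1$ membership queries suffice. For every other basis, prediction with membership queries is as hard as it is for general boolean formulas.

On larger domains the question includes the learning of expressions over finite groups, monoids, rings and lattices. One would hope for an algebraic criterion covering all finite domains. We show that no checkable criterion exists.

More precisely, let $H$ be a recursively enumerable set. We construct a finite domain $D$, a basis $F$ and a computable sequence of gates $g_1,g_2,\ldots$ on $D$. The bases $F_m=F\cup\{g_m\}$ behave as follows.

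(a) If $m\in H$, then $\mathrm{CIR}(F_m)$ is exactly learnable in deterministic polynomial time from membership queries alone.

(b) If $m\notin H$, then $\mathrm{FOR}(F_m)$ requires superpolynomially many membership queries. If local pseudorandom generators exist, it is not polynomially predictable with membership queries.

(c) For every $m$, $\mathrm{CIR}(F_m)$ is exactly learnable in quasi-polynomial time from membership queries alone.

The domain does not depend on $m$, so one cannot classify the bases one domain at a time either. Moreover, (b) and (c) give bases of intermediate complexity. On $\{0,1\}$ there are none: the reductions of [7], applied to a single minterm, show that circuits of polynomial size over any hard basis need $2^{\Omega(n)}$ queries.

The construction faces two obstacles. A gate of $F$ sees only a bounded number of bits, and the class of formulas is closed under identification of variables. So the gates cannot simply check that a formula spells out a computation. Also, the learner in (a) must handle every circuit, however meaningless.

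We arrange for a circuit to contain both a secret function and a derivation in a proof system whose steps are checked by linear equations. If the derivation has an error, the learner can find inputs on which the secret is displayed in full. If it has none, the secret can be partly hidden, but its degree is bounded by the space that a counter machine uses on input $m$.

We close with related work. Gavaldà, Tesson and Thérien [9, 10] gave algorithms and hardness results for expressions and programs over several classes of finite monoids. For the relational counterpart of our problem, learning the solutions of conjunctive queries, there is an algebraic dichotomy on all finite domains [6, 14]. Undecidable properties of finite algebras go back to McKenzie [18]; see also Moore [20]. Larrauri [16] proved that it is undecidable whether certain specific algorithms solve a finite promise constraint problem. The undecidability and independence results for learning in [3, 4] concern infinite classes, given by sets or by programs, and do not involve efficiency. Here the input is a finite list of tables, and the question concerns all efficient learners.

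Our use of certificates for smaller sets to penalize a faulty simulation is related to Mayr's treatment of lossy counter machines [17]. Our cryptographic reduction uses the tree construction of [12] and an encoding of indices by indicator variables, as in Daniely and Vardi [8].

## 2 Learning Preliminaries

The *size* of a circuit or formula is its number of gates. A learner receives $n$ and a bound $s\geq1$ on the size of an unknown circuit computing a function $D^n\to D$. A *membership query* returns the value of this function at a chosen point. One-bit answers are treated in Section 4.3.

An *exact learner* must output a boolean circuit that computes the target on all of $D^n$, under a fixed encoding of $D$.

A *predictor with membership queries* [2] also receives $\varepsilon>0$ and labelled examples from an arbitrary distribution. It is then given a fresh point from that distribution. Without further queries, it must guess the value at this point with error probability at most $\varepsilon$.

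"Polynomial" refers to time polynomial in $n$, $s$ and, where applicable, $1/\varepsilon$. Each of the following kinds of polynomial learnability implies the next [1, 2]:

1. exact learning with membership queries alone;
2. exact learning with membership and equivalence queries;
3. PAC learning with membership queries;
4. prediction with membership queries.

If $\mathrm P=\mathrm{NP}$, every basis is polynomially predictable, so hardness of prediction needs an assumption. We use the following standard one (see [11, 15]).

**Definition 1** *A* local generator *is a family of maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\eta}\rceil}$, for a constant $\eta>0$, with two properties. Each output bit depends on a bounded number of input bits. Every family of polynomial-size circuits has negligible advantage in distinguishing the output on a uniform seed from a uniform string.*

We need two learning subroutines. The first uses the familiar technique of hashing a Fourier spectrum (see, for instance, [13]). Since $2$ is invertible in $\mathbb F_3$, the characters $X\mapsto(-1)^{\langle a,X\rangle}$ form a basis of the functions $\mathbb F_2^N\to\mathbb F_3$.

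**Lemma 1** *A linear combination $f:\mathbb F_2^N\to\mathbb F_3$ of at most $s$ characters can be found with membership queries in deterministic time polynomial in $N$ and $s$.*

**Proof.** Write $f(X)=\sum_{a\in A}\mu_a(-1)^{\langle a,X\rangle}$ with all $\mu_a\neq0$. Let $\ell$ be least with $2^\ell>Ns^2$. For $\theta\in\mathbb F_{2^\ell}$ put $L_\theta(a)=\sum_i a_i\theta^{i-1}$, and regard $L_\theta$ as a linear map into $\mathbb F_2^\ell$. Two distinct vectors collide for fewer than $N$ values of $\theta$. Hence some $L_\theta$ is injective on $A$.

For each $\theta$, query all $2^\ell$ values of the function
$$u\mapsto f(L_\theta^{T}u)=\sum_{a\in A}\mu_a(-1)^{\langle L_\theta a,u\rangle}$$
and expand it in characters. It has at most $|A|$ nonzero coefficients, with equality exactly when $L_\theta$ is injective on $A$. Choose $\theta$ maximizing this number. The coefficient at $L_\theta a$ is then $\mu_a$. For the $i$th unit vector $e_i$, the corresponding coefficient of $u\mapsto f(L_\theta^Tu+e_i)$ is $(-1)^{a_i}\mu_a$. This determines $a_i$. ∎

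Let $\lambda_1,\ldots,\lambda_t$ be affine forms on $\mathbb F_2^N$. The *echoed list* of these forms maps $(Y,Z)$ to $(1,\lambda_j(Z))$, where $j$ is least with $\lambda_j(Y)=1$. If there is no such $j$, the value is $(0,0)$.

**Lemma 2** *An echoed list can be exactly learned with membership queries in deterministic time polynomial in $N$. The algorithm also finds a point $Y$ at which some form equals $1$, if there is one.*

**Proof.** Let $\Lambda(Y)$ be the first form that equals $1$ at $Y$, if any. We can find $\Lambda(Y)$ with $N+1$ queries by varying $Z$. This form is not a linear combination of earlier forms, since they all vanish at $Y$. So at most $N+1$ different forms occur as values of $\Lambda$.

We maintain an affine subspace $U$ outside which $\Lambda$ is known, starting with $U=\mathbb F_2^N$. Evaluate $\Lambda$ on an affine basis of $U$. If no form is returned, all the forms vanish on $U$, and we are done.

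Otherwise let $\lambda$ be a returned form. Evaluate $\Lambda$ on an affine basis of the nonempty set $U_\lambda=\{Y\in U:\lambda(Y)=1\}$. Each answer is either $\lambda$ or a form that precedes the first occurrence of $\lambda$. If an answer of the second kind appears, replace $\lambda$ by it and repeat. After at most $N$ replacements, all the answers are $\lambda$.

At that point every earlier form vanishes on an affine basis of $U_\lambda$, and therefore on $U_\lambda$. Thus $\Lambda=\lambda$ on $U_\lambda$. Append $\lambda$ to the output list and replace $U$ by $U\setminus U_\lambda$. This set is either empty, in which case we stop, or an affine subspace of smaller dimension. ∎

## 3 Certificates

A *counter machine* has counters $1,\ldots,r$ holding natural numbers, and finitely many states, including an initial state $q_0$. Each non-halting state $q$ has one instruction of one of two kinds:

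- *increment:* add one to counter $i$ and go to $q'$;
- *test:* if counter $i$ is positive, subtract one from it and go to $q'$; otherwise go to $q''$.

For every recursively enumerable set $H$ of positive integers, some counter machine started on $(m,0,\ldots,0)$ halts if and only if $m\in H$ [19]. Fix such a machine, with an extra counter that is incremented before each original instruction.

Let $\beta(m)\geq m$ be the supremum of the counter values in the run on $m$. The extra counter ensures two things. First, $\beta(m)$ is finite if and only if $m\in H$. Second, if $k\leq\beta(m)$, then some counter is at least $k$ within the first $2k$ steps.

We now define a proof system. Its *facts* have the forms
$$\mathrm{Tok}(a),\quad \mathrm{Cert}(P),\quad \mathrm{Succ}(P,u,v),\quad \mathrm{Next}(P,u,v),\quad q(P,c_1,\ldots,c_r),$$
where $q$ is a state and the arguments are subsets of $[n]=\{1,\ldots,n\}$. We write $+$ for symmetric difference, and $c[i\leftarrow v]$ for the tuple $c$ with its $i$th entry replaced by $v$. The rules are as follows.

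| | Premises | Conclusion | Present for |
|---|---|---|---|
| R1 | $\mathrm{Tok}(a)$ | $\mathrm{Cert}(a)$ | |
| R2 | $\mathrm{Tok}(a),\ \mathrm{Cert}(P+a)$ | $\mathrm{Succ}(P,\emptyset,a)$ | |
| R3 | $\mathrm{Succ}(P,u,v),\ \mathrm{Tok}(a),\ \mathrm{Cert}(P+u+v+a)$ | $\mathrm{Succ}(P,u+a,v+a)$ | |
| R4 | $\mathrm{Succ}(P,u,v)$ | $\mathrm{Next}(P,u,v)$ | |
| R5 | $\mathrm{Succ}(P,u,v)$ | $\mathrm{Next}(P,P,P)$ | |
| R6 | $q(P,c),\ \mathrm{Succ}(P,c_i,v)$ | $q'(P,c[i\leftarrow v])$ | each increment |
| R7 | $q(P,c),\ \mathrm{Succ}(P,v,c_i)$ | $q'(P,c[i\leftarrow v])$ | each test |
| R8 | $q(P,c[i\leftarrow\emptyset])$ | $q''(P,c[i\leftarrow\emptyset])$ | each test |
| R9 | $q(P,c[i\leftarrow P])$ | $\mathrm{Cert}(P)$ | all $q$ and $i$ |

There is one more rule, the only one that depends on $m$:
$$(\mathrm L_m)\qquad \mathrm{Next}(P,\emptyset,v_1),\ \mathrm{Next}(P,v_1,v_2),\ \ldots,\ \mathrm{Next}(P,v_{m-1},v_m)\ \vdash\ q_0(P,v_m,\emptyset,\ldots,\emptyset).$$

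Fix $m$ and a family of subsets of $[n]$, called *tokens*. A *derivation* is a sequence of facts, each of which is $\mathrm{Tok}(a)$ for a token $a$ or follows from earlier facts by a rule. A set $I$ is *scattered* if $|a\cap I|\leq1$ for every token $a$. Implied constants below may depend on $m$.

Informally, a set is certified by running the machine inside it until a counter fills it. The rules can only demand equalities. They acquire the force of inequalities at the first moment when a given set is covered by a certificate.

**Lemma 3** *Suppose that a derivation of length at most $s$ contains $\mathrm{Cert}(P)$, and that $I\subseteq P$ is scattered. Then $|I|\leq\beta(m)$ and $2^{|I|}\leq s+1$.*

**Proof.** For $J\subseteq I$, let $t(J)$ be the position of the first fact $\mathrm{Cert}(Q)$ with $Q\supseteq J$. The function $t$ is monotone under inclusion.

Fix $J\subseteq I$ with $|J|\geq2$, and let $\mathrm{Cert}(Q)$ be the fact at position $t(J)$. Call $j\in J$ *good* if $t(J\setminus\{j\})<t(J)$. Write $u\prec v$ if $v\cap J=(u\cap J)\cup\{j\}$ for some good $j\notin u$. We prove three claims about the facts before position $t(J)$, by induction on their position.

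*(i) If $\mathrm{Succ}(Q,u,v)$ occurs, then $u\prec v$.*

Suppose the fact comes from R2. By the choice of $t(J)$, the set $Q+a$ does not contain $J$. So $a$ meets $J$, and $a\cap J=\{j\}$ for some $j$. Since $Q+a\supseteq J\setminus\{j\}$, the element $j$ is good. Thus $\emptyset\prec a$.

Suppose it comes from R3, with first premise $\mathrm{Succ}(Q,u,v)$, and let $j$ witness $u\prec v$. Then $(u+v)\cap J=\{j\}$. If $j\in a$, then $a\cap J=\{j\}$, and so $Q+u+v+a\supseteq J$. This contradicts the choice of $t(J)$. Hence $j\notin a$, and $j$ witnesses $u+a\prec v+a$.

*(ii) If $\mathrm{Next}(Q,u,v)$ occurs, then $u\prec v$ or $u=v=Q$.*

This is immediate from (i).

*(iii) If $q(Q,c)$ occurs, then all elements of every $c_i\cap J$ are good. If also $|J|>m$, then $(q,|c_1\cap J|,\ldots,|c_r\cap J|)$ is a configuration in the run on $m$.*

Consider $\mathrm L_m$. By (ii), each step of the chain $\emptyset,v_1,\ldots,v_m$ either changes nothing or changes the intersection with $J$ by adding one good element. If $|J|>m$, no member of the chain can equal $Q$. Every step then adds an element, and $|v_m\cap J|=m$.

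By (i), rule R6 adds one good element to $c_i\cap J$. Rule R7 applies only if $c_i\cap J$ is nonempty, and it removes one element. Rule R8 applies only if $c_i\cap J$ is empty. So these three rules follow the instructions of the machine. This proves (iii).

Since $J$ is scattered and $|J|\geq2$, the fact at position $t(J)$ does not come from R1. It therefore comes from R9, with $c_i=Q$. By (iii), every element of $J$ is good. Also, either $|J|\leq m$ or some counter takes the value $|J|$. In both cases $|J|\leq\beta(m)$. Taking $J=I$ gives the first assertion, which is trivial when $|I|\leq1$.

For the second assertion, it suffices to show that $t$ is injective on the nonempty subsets of $I$. Suppose $t(J)=t(J')$ with $J\neq J'$, and put $U=J\cup J'$. Then $|U|\geq2$ and $t(U)=t(J)$. By symmetry, we may assume that some $j\in U$ lies outside $J$. We have shown that $j$ is good for $U$. Hence $t(J)\leq t(U\setminus\{j\})<t(U)$, a contradiction. ∎

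**Lemma 4** *Let $\emptyset,a_1,\ldots,a_k$ be tokens, where $1\leq k\leq\beta(m)$. Put $a_J=\sum_{j\in J}a_j$. There is a derivation of length $O(k^22^k)$ containing $\mathrm{Cert}(a_J)$ for every $J\subseteq[k]$. Unfolded into a tree, the derivation of each of these facts has $(2k)^{O(k)}$ nodes.*

**Proof.** We use induction on $\ell=|J|$. For $\ell\leq1$ apply R1. Otherwise renumber so that $J=[\ell]$. Put $u_i=a_1+\cdots+a_i$, with $u_0=\emptyset$, and put $P=u_\ell$.

Let $1\leq i\leq\ell$. From $\mathrm{Cert}(a_{J\setminus\{i\}})$, rule R2 gives $\mathrm{Succ}(P,\emptyset,a_i)$. Apply R3 with the tokens $a_1,\ldots,a_{i-1}$ in turn. The application with $a_j$ needs $\mathrm{Cert}(a_{J\setminus\{i,j\}})$, which is available by induction. We obtain $\mathrm{Succ}(P,u_{i-1},u_i)$.

Rules R4, R5 and $\mathrm L_m$ now give $q_0(P,u_{\min(m,\ell)},\emptyset,\ldots,\emptyset)$. If $\ell\leq m$, apply R9. Otherwise follow the run on $m$ with R6–R8, representing the counter value $i$ by $u_i$. Within $2\ell$ steps some counter first reaches $\ell$, and R9 gives $\mathrm{Cert}(P)$.

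Each $J$ contributes $O(\ell^2)$ facts. In the unfolded derivation, $O(\ell)$ of the facts $\mathrm{Succ}(P,u_{i-1},u_i)$ are used, counting repetitions. Each of them uses $O(\ell)$ smaller certificates. So the largest tree size $T(\ell)$ for sets of at most $\ell$ indices satisfies $T(\ell)\leq O(\ell^2)\,T(\ell-1)$. ∎

## 4 The Undecidability Theorem

We now turn the proof system into a basis. Add the rule
$$(\mathrm{merge})\qquad \mathrm{Tok}(a),\ \mathrm{Tok}(a')\ \vdash\ \mathrm{Tok}(a+a').$$

A *word* is a vector over $\mathbb F_2$ consisting of an *input bit*, a block of bits called the *tag*, and $\max(3,r+1)$ one-bit *registers*. Each predicate has its own nonzero tag. Let $W$ be the space of words.

A rule with $k$ premises determines an affine map $A:W^k\to W$ and a list of affine forms on $W^k$, its *checks*. The registers of the $i$th word stand for the arguments of the $i$th premise. The checks all vanish exactly when the words have the tags of the premises and their registers satisfy the linear equations that the rule imposes. The word returned by $A$ has input bit $0$ and the tag of the conclusion. Its registers hold the arguments of the conclusion, written as fixed sums of registers of the premises. Unused registers are $0$.

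For example, the checks of R3 concern the three tags and the equation $P'=P+u+v+a$, where $P'$ is the first register of the third word. The output registers are $P$, $u+a$ and $v+a$.

The domain $D$ consists of all records
$$v=(x,y,z,\alpha,\omega,h,\kappa,p,o),\qquad x,y,z\in W,\quad \alpha,\omega,h,\kappa\in\{0,1\},\quad p,o\in\mathbb F_3.$$
We call $\alpha$ the *alarm*, $\omega$ the *echo* and $\kappa$ the *conflict flag*. The field $p$ holds the secret, and $o$ displays it.

There is a unary gate $\mathrm{in}$. It replaces each of $x,y,z$ by the word with tag Tok whose first register is the old input bit and whose other bits are $0$. It sets $h$ to the old input bit of $x$, and sets the remaining fields to $0$.

All other gates are called *ordinary*. There is one for each rule, including merge. There are also two unary gates, $\mathrm{chr}$ and $\mathrm{mask}$, and a binary gate $\mathrm{add}$. For these last three, $A$ is the zero map. The checks of chr say that its argument has tag Cert, while mask and add have no checks.

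An ordinary gate with map $A$ and checks $\lambda_1,\ldots,\lambda_l$ acts on records $v_1,\ldots,v_k$ as follows. Subscripts indicate the fields of the arguments, and $\bar x=(x_1,\ldots,x_k)$, with $\bar y$ and $\bar z$ defined likewise.

- The words are $x=A(\bar x)$, $y=A(\bar y)$ and $z=A(\bar z)$.
- The pair $(\alpha,\omega)$ is the first pair with first entry $1$ in the sequence
$$(\alpha_1,\omega_1),\ldots,(\alpha_k,\omega_k),\ (\lambda_1(\bar y),\lambda_1(\bar z)),\ldots,(\lambda_l(\bar y),\lambda_l(\bar z)).$$
It is $(0,0)$ if there is no such pair.
- For merge, $h=h_1\vee h_2$ and $\kappa=\kappa_1\vee\kappa_2\vee(h_1\wedge h_2)$. For the other gates, $h=0$ and $\kappa=\kappa_1\vee\cdots\vee\kappa_k$.
- For chr, $p=(-1)^b$, where $b$ is the first register of $x_1$. For add, $p=p_1+p_2$. For the other gates, $p=0$.
- For mask, $o=p_1$ if $\kappa_1=0$ or $\alpha_1=1$. In all other cases, $o=0$.

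Let $g_m$ be the gate of the rule $\mathrm L_m$, let $F$ consist of all the gates that do not depend on $m$, and put $F_m=F\cup\{g_m\}$. The table of $g_m$ is computable from $m$.

**Theorem 1** *(Undecidability Theorem for the Learnability of Formulas and Circuits) Let $H$ be a recursively enumerable set of positive integers, and let $F_m$ be as above.*

*(a) If $m\in H$, then $\mathrm{CIR}(F_m)$ is polynomially exactly learnable with membership queries alone.*

*(b) If $m\notin H$, then exact learning with membership queries alone needs $n^{\Omega(\log n)}$ queries for circuits of size $O(n^2)$, and $n^{\Omega(\log n/\log\log n)}$ queries for formulas of size $O(n^2)$. If moreover a local generator exists, then $\mathrm{FOR}(F_m)$ is not polynomially predictable with membership queries.*

*(c) For every $m$, $\mathrm{CIR}(F_m)$ is exactly learnable with membership queries alone in time $\mathrm{poly}(n,s)\cdot(n+1)^{\log_2(s+1)}$.*

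*Consequently, there is a finite domain on which it is undecidable whether the formulas, or the circuits, over a given basis are polynomially learnable with membership queries alone. If a local generator exists, the same holds in each of the four models of Section 2.*

**Proof of Theorem 1**

Recall that $\beta(m)$ is finite exactly when $m\in H$. Parts (a) and (c) follow from Theorem 2 in Section 4.1. Part (b) follows from Theorems 3 and 4 in Section 4.2. For the last assertions, take $H$ undecidable. In each of the cases listed, $F_m$ is learnable if and only if $m\in H$. ∎

### 4.1 The Learning Algorithm

In this subsection and the next, $x_i,y_i,\ldots$ denote the fields of the $i$th variable. The *support* of an assignment is the set of $i$ for which the input bit of $x_i$ is $1$. Let $e_I$ be the assignment with support $I$ in which everything else is $0$. We identify a subset of $[n]$ with the sum of the corresponding input bits, which is a linear form.

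A circuit is *valid* if it is not a single variable and its output alarm is identically $0$. A gate is *live* if it is the output gate or an argument of a live ordinary gate. A set $I$ is *free* if the output has $\kappa=0$ at $e_I$. Put
$$d=\min\{\beta(m),\lfloor\log_2(s+1)\rfloor\}.$$

**Lemma 5** *In a valid circuit of size at most $s$, no live ordinary gate has a variable as an argument. For each live chr gate there is a set $P\subseteq[n]$ such that the gate computes $p=(-1)^{|P\cap I|}$ on every assignment with support $I$. Moreover, $|P\cap I|\leq d$ whenever $I$ is free.*

**Proof.** An alarm at any argument of a live ordinary gate reaches the output. No such argument can therefore be a variable, since the alarm of a variable can be set to $1$. For the same reason, all checks at live gates vanish identically.

It follows by induction that every live gate other than chr, add and mask *carries a fact*. That is, its words have the tag of a fixed predicate, and their registers are fixed linear forms in the input bits, which we read as the arguments. Indeed, an in gate carries $\mathrm{Tok}(\{i\})$ when applied to the $i$th variable. It carries $\mathrm{Tok}(\emptyset)$ when applied to a gate, because every gate outputs input bits $0$. At the gate of a rule, the vanishing of the checks says that the arguments carry premises of that rule. The gate then carries the conclusion. Similarly, the argument of a live chr gate carries some $\mathrm{Cert}(P)$, and this gives the formula for $p$.

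Take as tokens the sets carried by live in and merge gates. The facts carried by live gates, in topological order, form a derivation of length at most $s$.

Let $I$ be free. At $e_I$, every live gate has $\kappa=0$. We claim that a live gate carrying $\mathrm{Tok}(a)$ satisfies $|a\cap I|\leq h$ at this assignment. This is clear for in gates. At a merge gate, the two arguments do not both have $h=1$, so the new value of $h$ is the sum of the old ones. The claim follows by induction. Thus $I$ is scattered, and Lemma 3 applied to $P\cap I$ gives $|P\cap I|\leq d$. ∎

**Theorem 2** *$\mathrm{CIR}(F_m)$ is exactly learnable with membership queries alone in deterministic time $\mathrm{poly}(n,s)\cdot(n+1)^d$.*

**Proof.** Query $e_{[n]}$. The input bit of $x$ in the answer is $1$ exactly when the target is a variable, and $n$ more queries then identify it. Assume that the target is not a variable. We learn the output fields in turn. The descriptions in steps 1–4 follow by induction on the circuit, whether or not it is valid.

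*1. The words.* The output $x$ is an affine function of $X=(x_1,\ldots,x_n)$, and likewise for $y$ and $z$. These functions are found with $O(n)$ queries.

*2. The fields $h$ and $\kappa$.* Consider the $3n$ bits consisting of the $h_i$, the $\kappa_i$ and the input bits of the $x_i$. The field $h$ is a disjunction of some of them. The field $\kappa$ is a monotone DNF in them with terms of size at most two. Both are found by querying the points with at most two of these bits set.

By monotonicity, subsets of free sets are free. Also, any assignment with output $\kappa=0$ has free support.

*3. The alarm and the echo.* Let $Y$ list the pairs $(y_i,\alpha_i)$, and let $Z$ list the pairs $(z_i,\omega_i)$. Every gate applies the same affine map to the $y$-words and to the $z$-words. So each check contributes a pair $(\lambda(Y),\lambda(Z))$ for some affine form $\lambda$. A variable's pair $(\alpha_i,\omega_i)$ has the same shape. Hence the output $(\alpha,\omega)$ is an echoed list in $(Y,Z)$.

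Lemma 2 learns this list. It also tells us whether the circuit is valid and, if not, supplies a value $Y_0$ that raises the alarm.

*4. The secret.* At every node, including the variables, the field $p$ has the form
$$f(X)+\sum_{i=1}^n\nu_ip_i, \tag{1}$$
where $\nu_i\in\mathbb F_3$ and $f$ is a linear combination of at most $s$ characters, one for each chr gate. We find $f$ by Lemma 1 with all $p_i=0$. One more query gives each $\nu_i$.

*5. The display.* If the output gate is mask, let $p^*$ be the field $p$ of its argument. Otherwise put $p^*=0$. In both cases the output fields satisfy
$$o=\begin{cases}p^*&\text{if }\kappa=0\text{ or }\alpha=1,\\0&\text{otherwise.}\end{cases}$$
We already know the functions $\kappa$ and $\alpha$.

Suppose that the circuit is not valid. Fixing $Y=Y_0$ makes $o=p^*$, and places no restriction on $X$ or on the $p_i$. Since $p^*$ has the form (1), we learn it as in step 4.

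Suppose that the circuit is valid. We then need $p^*$ only on assignments with free support. By Lemma 5, it is a function of the support $I$, of the form $\sum_P\mu_P(-1)^{|P\cap I|}$. Each $P$ in this sum satisfies $|P\cap I|\leq d$ for all free $I$. In $\mathbb F_3$ we have $(-1)^{|P\cap I|}=2^{|P\cap I|}=\sum_{J\subseteq P\cap I}1$. Therefore, for every free $I$,
$$p^*(I)=\sum_{J\subseteq I,\ |J|\leq d}\gamma_J,\qquad\text{where }\gamma_J=\sum_{P\supseteq J}\mu_P. \tag{2}$$
Query $e_J$ for every free $J$ with $|J|\leq d$. There are at most $(n+1)^d$ such sets, and the answers give $p^*(J)$. Since subsets of free sets are free, (2) determines their coefficients $\gamma_J$ in order of size. Each coefficient costs at most $2^d\leq s+1$ additions. Formula (2) then computes $p^*$ on all free sets. ∎

### 4.2 Two Hard Families

Let $G$ be a graph on $[n]$, let $a_1,\ldots,a_k$ be cliques of $G$, possibly empty, and let $\Phi:\{0,1\}^k\to\mathbb F_3$. These data define a *masked function* $D^n\to D$. On an assignment with support $I$, its value is as follows.

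- If $I$ is not independent in $G$, then $\kappa=1$ and all other fields are $0$.
- If $I$ is independent, then $o=\Phi(|a_1\cap I|,\ldots,|a_k\cap I|)$ and all other fields are $0$.

**Lemma 6** *If $1\leq k\leq\beta(m)$, the masked function is computed over $F_m$ by a circuit of size $O(k^22^k+kn+n^2)$ and by a formula of size $(2k)^{O(k)}n+O(n^2)$.*

**Proof.** Applying in twice to a variable gives $\mathrm{Tok}(\emptyset)$. For a nonempty $a_j$, apply in to its variables and combine the results with merge gates. This gives $\mathrm{Tok}(a_j)$, with $\kappa=1$ exactly when $|a_j\cap I|\geq2$. Now replace the steps of the derivation in Lemma 4 by their gates. We obtain a valid circuit carrying $\mathrm{Cert}(a_J)$ for each $J\subseteq[k]$.

Expand $\Phi(b)=\sum_J\mu_J(-1)^{\sum_{j\in J}b_j}$. Using chr and add, form a gate with
$$p=\sum_J\mu_J(-1)^{|a_J\cap I|}.$$
The sum can be started at $\mathrm{Tok}(\emptyset)$, which has $p=0$. For each edge of $G$, use one more add gate to attach the merge of the in gates of its two endpoints. This leaves $p$ unchanged. Since each $a_j$ is a clique, we now have $\kappa=1$ exactly when $I$ contains an edge.

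Finally apply mask. All checks vanish and only in gates read variables, so the alarm is never raised. The circuit thus computes the masked function. The size bounds follow from Lemma 4. ∎

**Theorem 3** *Let $1\leq k\leq\min\{n,\beta(m)\}$. For the circuit and formula sizes of Lemma 6, any exact learner that makes at most $t$ membership queries, even a randomized one, succeeds on some target with probability at most $(t+1)/\lfloor n/k\rfloor^k$. In particular, the query bounds of Theorem 1(b) hold when $\beta(m)=\infty$.*

**Proof.** Let $G$ consist of $k$ disjoint cliques of size $\lfloor n/k\rfloor$, with any remaining vertices isolated. Choose a vertex $\sigma_j$ uniformly and independently from the $j$th clique. Put $a_j=\{\sigma_j\}$, and let $\Phi$ be the conjunction. Different choices of $\sigma$ give different masked functions.

Only the field $o$ depends on $\sigma$. At a given assignment it is nonzero for at most one $\sigma$, because an independent set meets each clique at most once.

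Fix the coins of the learner, and answer its first $t$ queries with the correct $\kappa$ and with $o=0$. These answers are right for all but at most $t$ choices of $\sigma$. The resulting hypothesis is right for at most one choice. Averaging over the coins proves the bound.

When $\beta(m)=\infty$, take $k=\lfloor\log_2n\rfloor$ for circuits. For formulas, take $k=\lfloor c\log n/\log\log n\rfloor$ with $c>0$ small. In both cases the size is $O(n^2)$. ∎

**Theorem 4** *If $\beta(m)=\infty$ and a local generator exists, then $\mathrm{FOR}(F_m)$ is not polynomially predictable with membership queries.*

**Proof.** Suppose that a predictor achieves error $1/4$ in time $O((ns)^c)$, where $c$ is a positive integer. Put $K=6c+1$.

Compose the generator with itself a constant number of times and truncate the output. This gives a local generator with $N^2$ output bits. Divide them into blocks $\Gamma_1(\sigma),\ldots,\Gamma_N(\sigma)$ of $N$ bits each. For some constant $\delta$, bit $j$ of $\Gamma_b(\sigma)$ has the form
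$$\pi_{b,j}\bigl(\sigma_{\iota(b,j,1)},\ldots,\sigma_{\iota(b,j,\delta)}\bigr).$$
For $\bar b=(b_1,\ldots,b_K)\in[N]^K$, let $R_\sigma(\bar b)$ be the first bit of $\Gamma_{b_K}(\cdots\Gamma_{b_1}(\sigma)\cdots)$.

The whole table of $R_\sigma$ is produced by a tree of polynomially many applications of the generator. Replace their outputs by uniform strings one at a time, starting from the root. As in [12], this shows that polynomial-size circuits cannot distinguish the table from a uniform one.

We encode $R_\sigma$ as a masked function. One value of $R_\sigma$ is computed by a complete $\delta$-ary tree of height $K$. A node at height $i\geq1$ receives a *label* $(b,j)\in[N]^2$, meaning that $b_i=b$ and that the node computes bit $j$ of the $i$th iterate. A leaf with label $(1,j)$ stands for $\sigma_j$. At the root we allow only labels with $j=1$, and at the leaves only labels with $b=1$.

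The vertices of $G$ are the pairs consisting of a node and an allowed label. Thus $n=O(N^2)$. Two distinct vertices are adjacent in any of the following cases:

- they belong to the same node;
- they belong to nodes of the same height and have different values of $b$;
- one has label $(b,j)$, and the other belongs to the $t$th child of its node and has a label $(b',j')$ with $j'\neq\iota(b,j,t)$.

The graph does not depend on $\sigma$. Call an independent set *full* if it contains a vertex of every node. A full set determines a tuple $\bar b$. Conversely, $\bar b$ determines all the labels from the root downwards, and so determines a unique full set $I_{\bar b}$.

We use the following cliques:

- for each node, all its vertices;
- for each leaf, its vertices with $\sigma_j=1$;
- for each internal node and each $w\in\{0,1\}^\delta$, its vertices with $\pi_{b,j}(w)=1$.

Their number $k$ depends only on $K$ and $\delta$. The sizes of their intersections with an independent set tell us whether it is full. If it is, they also give the bit at each leaf and the truth table at each internal node. Let $\Phi$ return $0$ if the set is not full, and evaluate the tree otherwise.

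The resulting masked function has $o=R_\sigma(\bar b)$ on support $I_{\bar b}$, and $o=0$ on every other support. By Lemma 6 it has a formula of size at most $s=O(N^4)$, with $s$ independent of $\sigma$.

Now suppose we are given a table $T:[N]^K\to\{0,1\}$. Run the predictor, within its time bound, on the function defined in the same way with $T$ in place of $R_\sigma$. Draw the examples and the fresh point uniformly from the assignments $e_{I_{\bar b}}$. Each example or membership query is answered from $G$ and at most one entry of $T$. Accept if the prediction is correct.

If $T=R_\sigma$, we accept with probability at least $3/4$. If $T$ is uniform, the predictor has seen $O(N^{6c})$ of its $N^{6c+1}$ entries, so we accept with probability at most $1/2+O(1/N)$. The simulation has polynomial size, which contradicts the pseudorandomness of the table. ∎

### 4.3 Scope of the Result

*Larger domains.* Theorem 1 holds on every finite set $D'\supseteq D$. Fix a map $D'\to D$ that is the identity on $D$, and let each gate first apply it to its arguments. Every circuit other than a variable then computes its old function composed with this map. Both the algorithm and the lower bounds carry over.

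*One-bit answers.* The theorem also holds for concepts in the usual sense, where a formula represents the set of assignments on which its value lies in a fixed designated set. Encode $v\in D$ by bits $b_1(v),\ldots,b_L(v)$ with $b_1\equiv1$, and put $b_0\equiv0$. Use the domain $D\times\{0,\ldots,L\}\times\{0,1\}$, and designate the elements whose last component is $1$. The old gates act on the first component and set the other two to $0$. Add the gate
$$\mathrm{show}\bigl((v,i,e),(v',i',e')\bigr)=(v,0,b_{i'}(v)).$$

A concept is now empty, or is given by the last component of a variable, or is given by $b_i(C)$. In the last case $C\in\mathrm{CIR}(F_m)$ is no larger than the target, and $i$ is the middle component of some variable. Setting middle components to $0$ and $1$, and varying last components, identifies the case and that variable with $O(n)$ queries. After this, $L$ one-bit queries simulate a query to $C$.

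Conversely, one query to $C$ answers a one-bit query. In Theorem 4 we fix $i$ in the examples so that $b_i$ distinguishes the two possible labels. Hence the lower bounds hold as well.

*Limits.* Our domain is large, and we have not determined the smallest size at which undecidability begins. By [7] it is at least three. The learner of Theorem 2 depends on membership queries, so Theorem 1 makes no claim about learning from random examples or equivalence queries alone.
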